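# Minimax rates for observable approximations of fractional order statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldman and Kaplan (2017) show that a linearly interpolated order statistic matches the distribution function of the unobservable "ideal" fractional order statistic up to $O(n^{-1})$. We determine how well any statistic, possibly randomized, can do. We assume iid sampling, a central quantile, and an index whose fractional part stays away from 0 and 1. Over densities that are bounded away from zero and lie in a Hölder ball of order $s$ near the quantile, the minimax error has exact order $n^{-s-1/2}$ if $s\ge1/2$. If $s<1/2$, it has order $n^{-1}$, and random rounding of the index attains the optimal constant. In total variation, the minimax order is $n^{-s}$ for $s>1$. The faster rates are attained by a data-dependent random choice between two adjacent order statistics. In particular, with two derivatives, $n^{-1}$ can be improved to $n^{-5/2}$ and no further.

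## 1 Introduction

Order statistics give exact inference on quantiles because their probability integral transforms have beta distributions. Stigler (1977) extended these distributions to non-integer indices. The resulting fractional order statistics are convenient, but their definition involves the unknown population distribution. This paper asks how closely their distribution can be reproduced from the data.

Hutson (1999) used linear interpolation for this purpose. Goldman and Kaplan (2017, Theorem 2) prove that its distribution function is within $O(n^{-1})$ of the ideal one when the density is positive and twice continuously differentiable near the quantile. Their coverage results, unconditional and conditional, rest on that theorem. It leaves open whether $n^{-1}$ is a limitation of linear interpolation or of the sample itself.

We answer this for central quantiles and indices bounded away from the integers. Over a local Hölder ball of order $s$, with the density bounded below, the best worst-case error has exact order
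$$\min\{n^{-1},\,n^{-s-1/2}\}.$$
We also find the exact constant for $s<1/2$ and the total variation rate for $s>1$. No statistic is rate-optimal both above and below $s=1/2$. The upper bounds extend to any fixed number of distinct quantiles, and hence to the linear combinations that Goldman and Kaplan consider.

The lower bounds come from an excess of information. For certain pairs of populations, a single ideal fractional order statistic separates the pair better than the entire sample does. Smoothness limits this excess but does not remove it. For the upper bounds, we choose between the two adjacent order statistics with a probability computed from a bounded number of nearby spacings.

The closest earlier construction is that of Jones (2002), who showed that interpolation with a beta-distributed weight is exact for a uniform population. We use his identity in Lemma 1. We know of no earlier bound of smaller order than $n^{-1}$ over a nonparametric class, and of no earlier lower bound for arbitrary statistics.

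Other work concerns coverage at a single confidence level. The interpolated intervals of Beran and Hall (1993) have $O(n^{-1})$ coverage error, which Ho and Lee (2005) reduce to $O(n^{-25/14})$ by bootstrap calibration. Randomization removes this error completely (Zieliński and Zieliński, 2005). Our criterion involves the whole distribution function. For a confidence bound, this means matching the ideal power function as well as the ideal coverage.

Several ideas below are classical. The step-density form of our lower bound uses the optimality of the sign test (Lehmann and Romano, 2005, §3.8). Our total variation risk is a deficiency in the sense of Le Cam (1964), as is the risk in sample amplification (Axelrod et al., 2020). That neighboring order statistics carry usable information under smoothness is known from Falk (1984).

Section 2 gives the setup and the basic obstruction. Sections 3 and 4 treat one quantile and several quantiles. Proofs are in Appendix A. Throughout, $\phi$ is the standard normal density, and $c,C$ are positive constants that may change between lines. We abbreviate cumulative distribution function (CDF) and probability density function (PDF).

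## 2 Ideal and observable order statistics

In this section, we define the problem and show that exact reproduction is impossible.

Let $Q$ be the quantile function of a CDF $F$, and let $X_{n:j}$ be the $j$th order statistic. For real $a\in(1,n)$, write
$$k=\lfloor a\rfloor,\qquad \epsilon=a-k,\qquad y_0=k/n.$$
Let $I_a$ be the CDF of the $\mathrm{Beta}(a,n+1-a)$ distribution. The ideal fractional order statistic is $\tilde X=Q(\tilde U)$ with $\tilde U\sim I_a$, so $P(\tilde X\le x)=I_a(F(x))$. A *statistic* is a real function of the sample and of independent auxiliary randomness. It may depend on $n$, $a$, and the class of distributions, but not on $F$.

**Assumption 1.** The observations $X_1,\ldots,X_n$ are iid with continuous CDF $F$.

**Assumption 2.** The index $a=a_n$ satisfies $a/(n+1)\to p\in(0,1)$.

**Assumption 3** (for lower bounds only). $\liminf_n\epsilon(1-\epsilon)>0$.

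Put $q=1-p$. Fix $L>1$ and an interval $\mathcal U=[u_-,u_+]\subset(0,1)$ with $p$ in its interior. For $s>0$ and $m=\lceil s\rceil-1$, let $\|f\|_{C^s}$ be the maximum of the sup norms of $f,\ldots,f^{(m)}$ and the Hölder constant of $f^{(m)}$ with exponent $s-m$.

**Definition 1** (smoothness class and risks). The class $\mathcal F_s$ contains the continuous CDFs that have, on $[Q(u_-),Q(u_+)]$, a PDF with $f\ge1/L$ and $\|f\|_{C^s}\le L$. For a statistic $T$,
$$R_s(T)=\sup_{F\in\mathcal F_s}\sup_x\bigl|P_F(T\le x)-I_a(F(x))\bigr|,$$
$$R^{TV}_s(T)=\sup_{F\in\mathcal F_s}\sup_{E\text{ Borel}}\bigl|P_F(T\in E)-P_F(\tilde X\in E)\bigr|.$$

Any $F$ satisfying Goldman and Kaplan's smoothness assumption at $p$ lies in $\mathcal F_2$ for some $\mathcal U$ and $L$.

Let $K(x)=\#\{i:X_i\le x\}$, and define
$$B_j(y)=\binom nj y^j(1-y)^{n-j},\qquad \tau(y)=\log\frac{k(1-y)}{(n-k)y}.$$
For integer $j$, we have $I_j=\sum_{i\ge j}B_i$. Lemma 1 gives the fractional analog.

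**Lemma 1.** *If $0<\epsilon<1$, there is a smooth, strictly decreasing function $G_n$ such that*
$$I_a(y)=I_{k+1}(y)+B_k(y)\,G_n(\tau(y)),\qquad 0<y<1.\tag{1}$$
*Let $G(t)=(e^{(1-\epsilon)t}-1)/(e^t-1)$, so that $G(0)=1-\epsilon$ and $G'(0)=-\epsilon(1-\epsilon)/2$. For every $j\ge0$, uniformly on $\mathbb R$,*
$$|G_n^{(j+1)}|\le C_j\,\epsilon(1-\epsilon),\qquad |G_n^{(j)}-G^{(j)}|\le C_j\,\epsilon(1-\epsilon)\Bigl(\frac1k+\frac1{n-k}\Bigr).$$

To see the obstruction, take $y_-<y_0<y_+$ with $B_k(y_-)=B_k(y_+)$. Let $F_\pm$ be distributions on $[0,1]$ with $F_\pm(y_0)=y_\pm$, whose PDFs are constant on each side of $y_0$. The sample likelihood ratio is
$$e^{\lambda(K(y_0)-k)},\qquad \lambda=\tau(y_-)-\tau(y_+)>0.$$
By the Neyman–Pearson lemma, the probability of any observable event differs between $F_+$ and $F_-$ by at most $I_{k+1}(y_+)-I_{k+1}(y_-)$. By (1), the difference for the event $\{\tilde X\le y_0\}$ exceeds this bound by
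$$B_k(y_+)\bigl[G_n(\tau(y_+))-G_n(\tau(y_-))\bigr]>0.\tag{2}$$
This proves a finite-sample statement.

**Proposition 2.** *For every $n$ and non-integer $a\in(1,n)$, no statistic has the distribution of $\tilde X$ under both $F_+$ and $F_-$.*

## 3 Optimal approximation: one quantile

### 3.1 Construction and upper bounds

If $\epsilon=0$, then $X_{n:k}$ is exact, so suppose $\epsilon>0$. Let $T$ equal $X_{n:k}$ with data-dependent probability $w$, and $X_{n:k+1}$ otherwise. By (1), with $y=F(x)$,
$$P_F(T\le x)-I_a(y)=B_k(y)\,\rho(y),\qquad \rho(y)=E_F[w\mid K(x)=k]-G_n(\tau(y)).\tag{3}$$
The constant $w=1-\epsilon$ gives *random rounding*, denoted $T^\circ$.

To do better, we need a nearly unbiased estimator of $G_n(\tau(y))$ with values in $[0,1]$. Write $X_i=Q(U_i)$ with $U_i$ uniform. Given $K(x)=k$,
$$U_{n:k+1-i}=y-\delta_-S_i^-,\qquad U_{n:k+i}=y+\delta_+S_i^+,\qquad \delta_-=\frac yk,\quad \delta_+=\frac{1-y}{n-k}.\tag{4}$$
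Here $S_i^-/k$ and $S_i^+/(n-k)$ are the order statistics of independent uniform samples of sizes $k$ and $n-k$. Their law depends on neither $y$ nor $F$.

Since $\tau(y)=\log(\delta_+/\delta_-)$, this quantity is the jump in the level of the log spacings at index $k$. We estimate the jump by polynomial regression on each side, and then remove the bias.

**Definition 2** (steps to compute $T^*$). Fix a smoothness bound $\bar s>0$, and let $d=\lceil\bar s\rceil-1$ and $r=\lceil3\bar s\rceil$. Fix an integer $N>d$ and a number $\eta\in(0,1)$. Let $\zeta$ be a smooth, compactly supported function with $|\zeta|\le\eta$ and $\zeta(t)=t$ near zero.

1. For $i=1,\ldots,N$, compute
$$Y_i^-=\log(X_{n:k+1-i}-X_{n:k-i}),\qquad Y_i^+=\log(X_{n:k+i+1}-X_{n:k+i}).$$
On each side, fit a polynomial of degree $d$ in $i/N$ by least squares. Let $Z\in\mathbb R^{2d+1}$ consist of the right intercept minus the left intercept, followed by the other $2d$ coefficients.

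2. For $\theta=(\theta_0,\theta^-,\theta^+)\in\mathbb R^{2d+1}$, let $Z(\theta)$ be the same function of the artificial responses
$$Y_i^\pm(\theta)=\theta_0\mathbf 1_++\log\int_{S_i^\pm}^{S_{i+1}^\pm}\exp\Bigl\{\sum_{m=1}^d\theta_m^\pm(v/N)^m\Bigr\}dv,\tag{5}$$
where $\mathbf 1_+$ is one on the right side and zero on the left. The law of $Z(\theta)$ is known.

3. For multi-indices with $|\alpha|,|\gamma|\le r$, let $h_\alpha(z)=\prod_j\zeta(z_j)^{\alpha_j}/\alpha_j!$ and
$$A_{\gamma\alpha}=\partial^\gamma_\theta\, E\,h_\alpha(Z(\theta))\big|_{\theta=0},\qquad g_\gamma=\partial_\theta^\gamma\bigl[G_n(\theta_0)-(1-\epsilon)\bigr]\big|_{\theta=0}.$$
Solve $A\xi=g$, and set $w(z)=1-\epsilon+\sum_\alpha\xi_\alpha h_\alpha(z)$.

4. Let $T^*=X_{n:k}$ with probability $w(Z)$, and $T^*=X_{n:k+1}$ otherwise.

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(i) For every continuous $F$, with a remainder that does not depend on $F$,*
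$$\sup_x|P_F(T^\circ\le x)-I_a(F(x))|=\frac{\phi(1)\,\epsilon(1-\epsilon)}{2pq}\,n^{-1}+o(n^{-1}).$$

*(ii) There are $\eta$, $\zeta$, and $N$, depending only on $\bar s$, for which $T^*$ is well defined for all large $n$ and $R_s(T^*)=O(n^{-s-1/2})$ for every $s\in(0,\bar s]$.*

*(iii) The same statistic has $R_s^{TV}(T^*)=O(n^{-s})$ whenever $1<s\le\bar s$.*

The statistic $T^*$ uses $2N+2$ order statistics, with $N$ fixed. It is location and scale equivariant, and it does not require $L$ or the actual $s$. The final coin toss can be generated from the ranks of the observations, which are independent of the order statistics, at an added error of at most $1/n!$.

### 3.2 Lower bounds

The pair in Proposition 2 has a discontinuous PDF. The excess (2) survives if the jump is smoothed over a small fraction of one typical spacing, that is, over a width $\delta/n$. The Hölder condition then allows a jump of size $\lambda\asymp n^{-s}$. For $s\ge1/2$, the excess has order $\lambda n^{-1/2}$, which explains the rate.

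**Theorem 4.** *Let Assumptions 1–3 hold. In (i)–(iii), the infimum is over all statistics. Inequalities hold for all large $n$.*

*(i) If $0<s<1/2$, then*
$$\inf_TR_s(T)\ge\frac{\phi(1)\,\epsilon(1-\epsilon)}{2pq}\,n^{-1}-o(n^{-1}).$$

*(ii) If $s\ge1/2$, then $\inf_TR_s(T)\ge c\,n^{-s-1/2}$.*

*(iii) If $s>1$, then $\inf_TR_s^{TV}(T)\ge c\,n^{-s}$.*

*(iv) If $s>1/2$ and a sequence of statistics has $R_s(T)=O(n^{-s-1/2})$, then for each $s'\in(0,1/2)$ there is $c>0$ such that $R_{s'}(T)\ge c\,n^{-s'-1/2}$.*

Parts (i)–(iii) match Theorem 3. Below $s=1/2$, smoothness is of no use even in the leading constant. Part (iv) shows that rate-optimality for smooth PDFs forces a polynomial loss relative to random rounding for rough ones. By Theorem 3(ii), $T^*$ with $\bar s>1/2$ has the smallest possible order of this loss.

## 4 Optimal approximation: several quantiles

Fix $J$, and let $a_j/(n+1)\to p_j$ for distinct $p_1,\ldots,p_J\in(0,1)$. The ideal vector has coordinates $\tilde X_j=Q(\Gamma_{a_j}/\Gamma_{n+1})$, where $\Gamma$ is a standard gamma process. This is Stigler's Dirichlet process. Let $\mathcal F_s^J$ contain the CDFs that satisfy Definition 1 for each of $J$ disjoint intervals $\mathcal U_j$ around the $p_j$.

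**Theorem 5.** *Let Assumption 1 hold and let $s>0$. There are statistics $T_j\in\{X_{n:\lfloor a_j\rfloor},X_{n:\lfloor a_j\rfloor+1}\}$ such that, uniformly over $F\in\mathcal F_s^J$ and convex Borel sets $E\subset\mathbb R^J$,*
$$P_F\bigl((T_1,\ldots,T_J)\in E\bigr)-P_F\bigl((\tilde X_1,\ldots,\tilde X_J)\in E\bigr)=O(n^{-s-1/2}).$$
*If $s>1$, the difference is $O(n^{-s})$ uniformly over all Borel sets.*

Take $s=2$ and let $E$ be a half-space. Then the CDFs of $\sum_j\psi_jT_j$ and $\sum_j\psi_j\tilde X_j$ differ by $O(n^{-5/2})$ for all weights $\psi_j$, compared with $O(n^{-1})$ for linear interpolation.

## 5 Conclusion

For central indices bounded away from the integers, we have found the minimax order of the CDF error at every Hölder smoothness, and of the total variation error for $s>1$. With two derivatives, these orders are $n^{-5/2}$ and $n^{-2}$.

We have not determined the constants for $s\ge1/2$ or treated total variation for $s\le1$. We give no lower bound for a single linear combination of two or more quantiles. The construction establishes attainability; we have not studied how large $N$ and $n$ must be in practice.

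## References

Axelrod, B., S. Garg, V. Sharan, and G. Valiant (2020). Sample amplification: Increasing dataset size even when learning is impossible. *Proceedings of the 37th International Conference on Machine Learning*.

Beran, R. and P. Hall (1993). Interpolated nonparametric prediction intervals and confidence intervals. *Journal of the Royal Statistical Society, Series B 55*, 643–652.

Falk, M. (1984). Relative deficiency of kernel type estimators of quantiles. *Annals of Statistics 12*, 261–268.

Goldman, M. and D. M. Kaplan (2017). Fractional order statistic approximation for nonparametric conditional quantile inference. *Journal of Econometrics 196*, 331–346. arXiv:1609.09035.

Ho, Y. H. S. and S. M. S. Lee (2005). Calibrated interpolated confidence intervals for population quantiles. *Biometrika 92*, 234–241.

Hutson, A. D. (1999). Calculating nonparametric confidence intervals for quantiles using fractional order statistics. *Journal of Applied Statistics 26*, 343–353.

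Jones, M. C. (2002). On fractional uniform order statistics. *Statistics & Probability Letters 58*, 93–96.

Le Cam, L. (1964). Sufficiency and approximate sufficiency. *Annals of Mathematical Statistics 35*, 1419–1455.

Lehmann, E. L. and J. P. Romano (2005). *Testing Statistical Hypotheses* (3rd ed.). Springer.

Stigler, S. M. (1977). Fractional order statistics, with applications. *Journal of the American Statistical Association 72*, 544–550.

Zieliński, R. and W. Zieliński (2005). Best exact nonparametric confidence intervals for quantiles. *Statistics 39*, 67–71.

## A Proofs and additional lemmas

Let $\sigma=\sqrt{pq/n}$. Stirling's formula and Pinsker's inequality give
$$B_k(y)\le Cn^{-1/2}e^{-2n(y-y_0)^2},\qquad B_k(y_0+t\sigma)=\frac{\phi(t)+o(1)}{\sqrt{npq}},\tag{6}$$
the latter uniformly for bounded $t$. Also, $\max_jB_j(y)\le Cn^{-1/2}$ for $y$ in a compact subset of $(0,1)$.

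### Proof of Lemma 1

Let $W\sim\mathrm{Beta}(\epsilon,1-\epsilon)$ be independent of the sample. Jones's identity states that
$$\tilde U=U_{n:k}+W(U_{n:k+1}-U_{n:k})$$
has CDF $I_a$. It follows by writing uniform spacings as normalized exponentials and splitting the $(k+1)$th exponential into gamma variables of shapes $\epsilon$ and $1-\epsilon$.

The event $\{\tilde U\le y\}$ occurs if more than $k$ of the $U_i$ are at most $y$, and fails if fewer than $k$ are. If exactly $k$ are, (4) shows that it occurs when $W/(1-W)\le e^{-\tau(y)}S_1^-/S_1^+$. Thus (1) holds with
$$G_n(t)=E\,\Psi\bigl(\log(S_1^-/S_1^+)-t\bigr),\qquad \Psi'(v)=\frac{\sin\pi\epsilon}{\pi}\,\frac{e^{\epsilon v}}{1+e^v},$$
where $\Psi$ is the CDF of $\log[W/(1-W)]$. We have $\Psi'>0$ and $|\Psi^{(j+1)}|\le C_j\epsilon(1-\epsilon)$. This gives strict monotonicity and the first bound.

Write $S_1^-=k(1-e^{-E_-/k})$ with $E_-$ standard exponential. Then $|\log S_1^--\log E_-|\le E_-/(2k)$, and likewise on the right side. The second bound follows for the function obtained by replacing $S_1^\pm$ with $E_\pm$.

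With $D=1+(e^t-1)W$, that function is
$$E\,\frac{1-W}{D}=\frac{e^tE[1/D]-1}{e^t-1}.$$
The moments of $W$ and the binomial series give $E[1/D]=e^{-\epsilon t}$ near $t=0$, and hence everywhere by analyticity. So the function is $G$. ∎

### Lemma for proving Theorem 3

**Lemma 6.** *Under Assumption 2, there are $\eta$, $\zeta$, and $N$, depending only on $\bar s$, such that for all large $n$:*

*(i) $A$ is invertible, $0\le w\le1$, and each derivative of $w$ is bounded uniformly in $n$;*

*(ii) $D_n(\theta)=E\,w(Z(\theta))-G_n(\theta_0)$ satisfies $|D_n(\theta)|+\|\nabla D_n(\theta)\|\le C\|\theta\|^r$ for $\|\theta\|\le1$.*

### Proof of Lemma 6

Omitting the side superscript, (5) reads
$$Y_i(\theta)=\theta_0\mathbf 1_++\log(S_{i+1}-S_i)+\Lambda_i(\theta).$$
Given the $S_i$, the function $\Lambda_i$ is the cumulant generating function of $((V_i/N)^m)_{1\le m\le d}$, where $V_i$ is uniform on $[S_i,S_{i+1}]$. Its derivatives at any $\theta$ are joint cumulants under a tilted law on that interval.

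Hence every derivative of $Z(\theta)$ of positive order is bounded, uniformly in $\theta$, by a polynomial in $S=\max\{S_{N+1}^-,S_{N+1}^+\}$. For fixed $N$, all moments of $S$ are bounded in $n$. We may therefore differentiate $E\,h_\alpha(Z(\theta))$ under the expectation, and each derivative is bounded uniformly in $\theta$ and $n$.

We next show that, for fixed $\zeta$,
$$\lim_{N\to\infty}\lim_{n\to\infty}A=\text{identity}.\tag{7}$$
As $n\to\infty$, the $S_i^\pm$ converge in law to the arrival times of two independent unit Poisson processes. By the moment bounds, the inner limit is obtained by using those arrival times in (5).

Each least squares coefficient is a linear combination of the responses with weights $O(1/N)$, because the normalized Gram matrix tends to the invertible Hilbert matrix. The fit reproduces polynomials of degree at most $d$. As $N\to\infty$, this gives three facts.

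- The vector $Z(0)$ has mean zero and variance $O(1/N)$, because the responses are iid logarithms of exponentials.
- Uniformly in $i\le N$, we have $\partial_m\Lambda_i(0)=(i/N)^m+O(N^{-1/2})$ in every moment norm. Adding $\theta_0$ changes only the right intercept. So the Jacobian of $Z$ at zero tends to the identity in every moment norm.
- Each $(V_i/N)^m$ varies over its interval by $O(1/N)$ in every moment norm. Cumulants of order at least two are invariant under shifts. So all higher derivatives of $Z$ at zero tend to zero in every moment norm.

By the chain rule, $A_{\gamma\alpha}\to\partial^\gamma h_\alpha(0)=\mathbf 1\{\gamma=\alpha\}$. This proves (7).

Lemma 1 gives $\|g\|_1\le C\epsilon(1-\epsilon)$ and $|g_0|\le C\epsilon(1-\epsilon)/n$. First choose $\eta$ so that
$$\sum_{|\alpha|\ge1}|g_\alpha|\eta^{|\alpha|}\le\epsilon(1-\epsilon)/2,$$
and fix $\zeta$. Then use (7) to choose $N$ so that, for all large $n$, the matrix $A$ is invertible and
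$$|g_0|+\|A^{-1}g-g\|_1\le\epsilon(1-\epsilon)/2.$$
Since $|h_\alpha|\le\eta^{|\alpha|}\le1$, it follows that $|w-(1-\epsilon)|\le\epsilon(1-\epsilon)$. The coefficients $\xi$ are bounded, so (i) holds.

The equation $A\xi=g$ says that all derivatives of $D_n$ of order at most $r$ vanish at zero. Those of order $r+1$ are uniformly bounded. Taylor's theorem gives (ii). ∎

### Proof of Theorem 3

Let $\hat U\in\{U_{n:k},U_{n:k+1}\}$ be the selected uniform order statistic. It suffices to compare $\hat U$ with $\tilde U$. Both lie in $[U_{n:k},U_{n:k+1}]$. By Hoeffding's inequality, each falls outside
$$\mathcal Y=\{y:|y-y_0|\le n^{-1/3}\}$$
with probability $O(e^{-cn^{1/3}})$. We may therefore restrict (3) to $y\in\mathcal Y$.

For part (i), Lemma 1 gives
$$\rho(y)=\tfrac12\epsilon(1-\epsilon)\tau(y)+O\bigl(\tau(y)^2+n^{-1}\bigr).$$
On $\mathcal Y$, we have $\tau(y_0+t\sigma)=-t(1+o(1))/\sqrt{npq}$. The result follows from (6) and $\max_t|t|\phi(t)=\phi(1)$.

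For part (ii), let $\ell=\log Q'=-\log f(Q)$ on $\mathcal U$. By the chain rule, $\|\ell\|_{C^s}\le C$ uniformly over $\mathcal F_s$. Extend $\ell$ to $[0,1]$ by its Taylor polynomials at the ends of $\mathcal U$, and redefine $Q$ outside $\mathcal U$ accordingly. This affects $\hat U$ only if one of $U_{n:k-N},\ldots,U_{n:k+N+1}$ leaves $\mathcal U$, which has exponentially small probability. So assume $\|\ell\|_{C^s}\le C$ on $[0,1]$.

By (4), the responses given $K(x)=k$ are
$$Y_i^\pm=\log\delta_\pm+\log\int_{S_i^\pm}^{S_{i+1}^\pm}\exp\{\ell(y\pm\delta_\pm v)\}\,dv.\tag{8}$$
Denote the resulting vector by $Z^\ell(y)$. Fix $y_1\in\mathcal Y$, and let $P$ be the Taylor polynomial of $\ell$ at $y_1$ of degree $\lceil s\rceil-1\le d$.

With $P$ in place of $\ell$, the responses (8) equal (5) plus a constant common to both sides. Thus $Z^P(y)=Z(\theta(y))$, where
$$\theta_0(y)=\tau(y),\qquad \theta_m^\pm(y)=P^{(m)}(y)(\pm N\delta_\pm)^m/m!.$$
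We have $\|\theta(y_1)\|\le Cn^{-1/3}$ and $\|\theta'(y_1)\|\le C$.

At $y=y_1$, the functions $\ell$ and $P$ differ by at most $C(S/n)^s$ on the ranges of integration. Hence
$$\|Z^\ell(y_1)-Z^P(y_1)\|\le C(S/n)^s.\tag{9}$$
Lemma 6 and $r\ge3s$ now give
$$\rho(y_1)=D_n(\theta(y_1))+O(n^{-s})=O(n^{-s}).$$
With (3) and (6), this proves (ii).

For part (iii), $\ell$ is continuously differentiable. The derivative of (8) in $y$ is $\delta_\pm'/\delta_\pm$ plus the mean of
$$\ell'(y\pm\delta_\pm v)(1\pm\delta_\pm'v)$$
under the density proportional to the integrand. This derivative is bounded, since $0\le1\pm\delta'_\pm v\le1$.

At $y_1$, replacing $\ell$ with $P$ changes the averaged function by $O((S/n)^{s-1})$. It changes the density by a factor $1+O((S/n)^s)$. Therefore
$$\|\partial_yZ^\ell(y_1)-\partial_yZ^P(y_1)\|\le C(S/n)^{s-1}.$$
Together with (9) and Lemma 6, this gives
$$\rho'(y_1)=\nabla D_n(\theta(y_1))\cdot\theta'(y_1)+O(n^{1-s})=O(n^{1-s}).$$
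Finally, $\int_0^1B_k=1/(n+1)$, and $\int_0^1|B_k'|=O(n^{-1/2})$ by unimodality. So the $L^1$ distance between the PDFs of $\hat U$ and $\tilde U$ on $\mathcal Y$ is $\int_{\mathcal Y}|(B_k\rho)'|=O(n^{-s})$. ∎

### Lemmas for proving Theorem 4

All PDFs in this part are on $[0,1]$, and $E_0$ refers to the uniform distribution. If $\int v=0$, then $1+tv$ defines a member of $\mathcal F_s$ whenever $|t|\,\|v\|_{C^s}\le1-1/L$.

Fix a smooth function $\chi$ on $[0,\infty)$ that equals one near zero, vanishes on $[1,\infty)$, and has integral zero. Let $\kappa(u)=-\chi(-u)/2$ for $u\le0$ and $\kappa(u)=\chi(u)/2$ for $u>0$. For $x\in\mathcal X=[y_0,y_0+n^{-1/2}]$ and $0<b\le n^{-1/2}$, define the smoothed step
$$v_{b,x}(u)=\mathbf 1\{u\le x\}-x+\kappa\bigl((u-x)/b\bigr).$$
The two jumps cancel, so $v_{b,x}$ is smooth and uniformly bounded. For large $n$,
$$\|v_{b,x}\|_{C^s}\le Cb^{-s},\qquad \int_0^1v_{b,x}=0,\qquad \int_0^xv_{b,x}=x(1-x).$$

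We use two elementary bounds. First, if $EV=0$ and $z$ is real, then
$$E(z+V)_+\le z_++E(|V|-|z|)_+\le z_++\min\{E|V|,\;EV^4/|z|^3\}.\tag{10}$$

Second, let $\nu$ be the number of observations within $b$ of $x$. Given which observations lie below $x$, it is a sum of $n$ independent Bernoulli variables with means at most $Cb$. For fixed $C_1$ and $nb\le1$, its moment generating function gives
$$E_0\bigl[\nu^4e^{C_1\nu}\mid K(x)=j\bigr]\le E_0\bigl[e^{(C_1+4)\nu}-1\mid K(x)=j\bigr]\le Cnb\tag{11}$$
for every $j$.

**Lemma 7.** *Let $y_+=y_0+t\sigma$ with $0<t\le1$, and define $y_-$ and $\lambda$ as in Section 2. For $b\le1/n$, let*
$$f_\pm=1+\frac{y_\pm-y_0}{y_0(1-y_0)}\,v_{b,y_0}.$$
*Then $F_\pm(y_0)=y_\pm$. For large $n$, the total variation distance between the two laws of the sample is at most*
$$I_{k+1}(y_+)-I_{k+1}(y_-)+C\lambda b\sqrt n.$$

For a statistic $T$, write
$$\Delta_f(x)=P_F(T\le x)-I_a(F(x)),\qquad \dot\Delta_v(x)=\partial_t\Delta_{1+tv}(x)\big|_{t=0}.$$
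In particular, $\Delta_1$ is the error under the uniform PDF. Explicitly,
$$\dot\Delta_v(x)=E_0\Bigl[\mathbf 1\{T\le x\}\sum_iv(X_i)\Bigr]-I_a'(x)\int_0^xv,\tag{12}$$
which is linear in $v$ and continuous in the sup norm.

**Lemma 8.** *Let Assumptions 1–3 hold. For large $n$, the following hold with constants that do not depend on $T$.*

*(i) There is a fixed $\delta\in(0,1)$ such that, with $b=\delta/n$ and for all $x\in\mathcal X$,*
$$\dot\Delta_{v_{b,x}}(x)+(nx-k)\Delta_1(x)\le-c\,n^{-1/2}.$$

*(ii) Let $\mu$ be a signed measure on $\mathcal X$ with $|\mu|(\mathcal X)\le1$. Let $\int v=0$ and $t_0\|v\|_\infty\le1/2$. If $|\int\Delta_{1+tv}\,d\mu|\le R$ for all $|t|\le t_0$, then for each integer $j\ge2$,*
$$\Bigl|\int\dot\Delta_v\,d\mu\Bigr|\le\frac{C_j}{t_0}\Bigl[R+\Bigl(nt_0^2\int v^2\Bigr)^{j/2}\Bigr].$$

### Proof of Lemma 7

The identity $F_\pm(y_0)=y_\pm$ follows from the integrals of $v_{b,y_0}$. Expanding $\log B_k$ around its mode $y_0$ gives, uniformly in $t$,
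$$y_0-y_-\sim t\sigma,\qquad \lambda\sim2t/\sqrt{npq}.\tag{13}$$

Write $K=K(y_0)$. Let $\mathcal L_\pm$ be the likelihood ratio, relative to uniform sampling, of the conditional law of the sample given $K=j$. It has conditional mean one. It is a product of one factor per observation. That factor is exactly one outside $[y_0-b,y_0+b]$ and is $1+O(\lambda)$ inside. Hence $|\mathcal L_\pm-1|\le C\lambda\nu e^{C\nu}$.

Put $z_j=B_j(y_+)-B_j(y_-)$, $m_j=\max\{B_j(y_+),B_j(y_-)\}$, and
$$V_j=B_j(y_+)(\mathcal L_+-1)-B_j(y_-)(\mathcal L_--1).$$
The total variation distance equals $\sum_jE_0[(z_j+V_j)_+\mid K=j]$. Each $V_j$ is conditionally centered. By (11),
$$E_0[|V_j|^i\mid K=j]\le Cnb\,(m_j\lambda)^i,\qquad i=1,4.$$

Since $B_j(y_+)/B_j(y_-)=e^{\lambda(j-k)}$, we have
$$\sum_j(z_j)_+=I_{k+1}(y_+)-I_{k+1}(y_-),\qquad |z_j|\ge\tfrac12m_j\min\{1,\lambda|j-k|\}.$$
Apply (10), using the first moment for $j=k$ and the fourth moment otherwise. The distance exceeds $\sum_j(z_j)_+$ by at most
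$$Cnb\Bigl[m_k\lambda+\sum_{j\ne k}m_j\Bigl(\frac{\lambda}{|j-k|^3}+\lambda^4\Bigr)\Bigr]\le C\lambda b\sqrt n.$$
The last step uses $m_j\le Cn^{-1/2}$, $\sum_jm_j\le2$, and $\lambda=O(n^{-1/2})$. ∎

### Proof of Lemma 8

For part (i), write $K=K(x)$ and $V=\sum_i\kappa((X_i-x)/b)$. By (12), the terms involving $T$ on the left side sum to
$$E_0[\mathbf 1\{T\le x\}(K-k+V)]\le E_0(K-k+V)_+.$$
Given $K$, the variable $V$ is centered and $|V|\le C\nu$. By (10) and (11), the last expression is at most $E_0(K-k)_++Cb\sqrt n$.

The ideal terms, which are subtracted, sum to $x(1-x)I_a'(x)+(nx-k)I_a(x)$. Insert (1), and use
$$x(1-x)B_j'(x)=(j-nx)B_j(x),\qquad x(1-x)\tau'(x)=-1.$$
The sum equals $E_0(K-k)_+-B_k(x)G_n'(\tau(x))$.

The left side in (i) is therefore at most $B_k(x)G_n'(\tau(x))+C\delta n^{-1/2}$. By Lemma 1, (6), and Assumption 3, the first term is at most $-cn^{-1/2}$ on $\mathcal X$. Choose $\delta$ small.

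For part (ii), the $j$th derivative in $t$ of the probability of an event under $1+tv$ is $j!$ times the expectation of its indicator multiplied by
$$\sum_{i_1<\cdots<i_j}\prod_{l=1}^j\frac{v(X_{i_l})}{1+tv(X_{i_l})}.$$
The summands are orthogonal under $1+tv$. By Cauchy–Schwarz, the derivative is at most $C_j(n\int v^2)^{j/2}$ in absolute value.

The same argument bounds the $j$th derivatives of $B_k$ and $I_{k+1}$ by $C_jn^{j/2}$ on compact subsets of $(0,1)$. By Lemma 1, this bound also holds for $I_a$. Since $|\int_0^xv|\le(\int v^2)^{1/2}$, the function $\Theta(t)=\int\Delta_{1+tv}\,d\mu$ satisfies $|\Theta^{(j)}|\le C_j(n\int v^2)^{j/2}$ on $[-t_0,t_0]$.

The Taylor polynomial of $u\mapsto\Theta(t_0u)$ of degree $j-1$ is thus bounded on $[-1,1]$ by $R+C_j(nt_0^2\int v^2)^{j/2}$. Equivalence of norms on polynomials of fixed degree bounds its linear coefficient, which is $t_0\Theta'(0)$. ∎

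### Proof of Theorem 4

For parts (i) and (ii), suppose both PDFs in Lemma 7 belong to the class. Any statistic then satisfies
$$I_a(y_+)-I_a(y_-)\le P_{F_+}(T\le y_0)-P_{F_-}(T\le y_0)+2R_s(T).$$
Lemma 7, the excess (2), Lemma 1, and (6) give
$$2R_s(T)\ge\frac{\lambda}{\sqrt n}\Bigl[\frac{\phi(t)\,\epsilon(1-\epsilon)}{2\sqrt{pq}}-Cnb-o(1)\Bigr].\tag{14}$$
Membership in the class holds when $\lambda b^{-s}$ is below a fixed positive constant.

If $s<1/2$, take $t=1$ and $b=1/(n\log n)$. Then $\lambda b^{-s}\to0$, and (13) and (14) give (i).

If $s\ge1/2$, take $b=\delta/n$, with $\delta$ so small that the bracket in (14) stays above a positive constant for all $t\le1$. Then take $t=c\,n^{1/2-s}$, with $c$ small enough for membership. Now $\lambda\asymp n^{-s}$, which gives (ii).

For part (iii), let $R=R_s^{TV}(T)$. For $F\in\mathcal F_s$, the function $\Delta_f$ is bounded by $R$ and has total variation at most $2R$. Write $\langle\cdot\rangle$ for the average over $x\in\mathcal X$. If $e_m(x)$ is $\sin(2\pi mx)$ or $\cos(2\pi mx)$, integration by parts gives
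$$|\langle e_m\Delta_f\rangle|\le CR\min\{1,\sqrt n/m\}.\tag{15}$$

Take $b=\delta/n$ from Lemma 8(i), and put $b'=n^{-1/2}$. Then
$$v_{b,x}(u)=v_{b',x}(u)+\omega(u-x),\qquad \omega(u)=\kappa(u/b)-\kappa(u/b').$$
The function $\omega$ is smooth, odd, bounded, and supported on $[-b',b']$. It satisfies $\int|\omega^{(i+1)}|\le C_ib^{-i}$ for $i\ge0$. Hence, for $u\in[0,1]$,
$$\omega(u-x)=\sum_{m\ge1}\omega_m\sin\bigl(2\pi m(u-x)\bigr),\qquad |\omega_m|\le C\min\Bigl\{n^{-1/2},\frac1m,\frac1{m(mb)^i}\Bigr\},\tag{16}$$
where we fix an integer $i>s$.

We apply Lemma 8(ii) only to bounded $v$ and with $t_0\le n^{-s/2}$. Since $s>1$, a large fixed $j$ makes its second term $O(n^{-2})$ in every such case.

First take $v=v_{b',x}$, a point mass $\mu$ at $x$, and $t_0=cn^{-s/2}$. This gives
$$|\dot\Delta_{v_{b',x}}(x)|\le C(Rn^{s/2}+n^{-2}).$$
Next take $v(u)=\sin(2\pi mu)$ or $\cos(2\pi mu)$, with $\mu(dx)=\sqrt n\,e_m(x)\,dx$ and $t_0=c\max\{m,\sqrt n\}^{-s}$. By (15),
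$$|\langle e_m\dot\Delta_v\rangle|\le CR\min\{1,\sqrt n/m\}\max\{m,\sqrt n\}^s+Cn^{-2}.$$

Expand the sine of the difference in (16), and use the linearity of (12). Since $\sum_m|\omega_m|=O(\log n)$,
$$\bigl|\langle\dot\Delta_{v_{b,x}}(x)\rangle\bigr|\le CR\Bigl[n^{s/2}+\sqrt n\sum_{m>\sqrt n}m^{s-2}\min\{1,(mb)^{-i}\}\Bigr]+O(n^{-2}\log n).$$
For $s>1$, the sum is $O(n^{s-1})$, so the bracket is $O(n^{s-1/2})$. Also, $|(nx-k)\Delta_1(x)|\le R\sqrt n\le Rn^{s-1/2}$ on $\mathcal X$. Averaging Lemma 8(i) yields
$$c\,n^{-1/2}\le CRn^{s-1/2}+O(n^{-2}\log n),$$
which proves (iii).

For part (iv), take $x=y_0$, so that $nx-k=0$. Lemma 8(i) gives $\dot\Delta_{v_{\delta/n,x}}(x)\le-cn^{-1/2}$.

For fixed $M>1$, apply Lemma 8(ii) to $v_{M/n,x}$ with $t_0=c(M/n)^s$. Since $s>1/2$, the assumed risk bound and a large $j$ give
$$|\dot\Delta_{v_{M/n,x}}(x)|\le CM^{-s}n^{-1/2}+o(n^{-1/2}),$$
with $C$ independent of $M$. For a large fixed $M$, the function $v=v_{\delta/n,x}-v_{M/n,x}$ therefore has $|\dot\Delta_v(x)|\ge cn^{-1/2}$.

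This $v$ satisfies $n\int v^2=O(1)$ and $\|v\|_{C^{s'}}=O(n^{s'})$. Lemma 8(ii), with $t_0=cn^{-s'}$ and a large $j$, gives
$$cn^{-1/2}\le Cn^{s'}R_{s'}(T)+o(n^{-1/2}).$$
This proves (iv). ∎

### Proof of Theorem 5

Choose integers $m_j^-<a_j<m_j^+$ such that $m_j^\pm/n$ converge to interior points of $\mathcal U_j$ strictly on either side of $p_j$. The variables $U_{n:m_j^\pm}$ have the same joint law as $\Gamma_{m_j^\pm}/\Gamma_{n+1}$. Condition the sample and the ideal vector on the same values of these separators.

The order statistics strictly inside block $j$ are then those of an iid sample of size $n_j=m_j^+-m_j^--1$ from $F$ truncated to that block. Different blocks are independent. By independence of normalized gamma increments from their totals, the $\tilde X_j$ are also conditionally independent. Each $\tilde X_j$ has the ideal law for its truncated distribution, with sample size $n_j$ and index $a_j-m_j^-$.

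Except with exponentially small probability, both separators of each block lie in $\mathcal U_j$ and differ by at least a fixed $c>0$. The truncated distributions then satisfy Definition 1 with $L/c$ in place of $L$. Assumption 2 holds within each block.

Let $T_j$ be the statistic of Theorem 3(ii), with $\bar s=s$, computed from block $j$ with an independent coin toss. Its conditional CDF is uniformly within $O(n^{-s-1/2})$ of that of $\tilde X_j$.

Replace $T_j$ with $\tilde X_j$ one coordinate at a time. Every coordinate section of a convex set is an interval, so each replacement changes the conditional probability by $O(n^{-s-1/2})$. For $s>1$ and an arbitrary Borel set, Theorem 3(iii) bounds each change by $O(n^{-s})$. Summing over $j$ and averaging over the separators completes the proof. ∎
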